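# Tight Generalization Bounds for Matrix Completion via Factorization into Matrices with Noncommuting Entries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** For $N\times M$ matrices with a rank-$K$ factorization under $L_1$ and $L_\infty$ constraints, the Rademacher complexity on $T$ entries is $O(\sqrt{(MK+N\log K)/T})$. We ask whether this bound survives when the entries of the factors are themselves matrices. It survives for each factor separately, but not for the two together. Over a range of dimensions, the worst-case complexity is $(1+O(\sqrt{M/N}))\sqrt{KN/T}$, so the cost per user rises from $\log K$ to $K$. The proof is an exact finite construction that fits $K$ arbitrary ratings per user. It also shows that entanglement reduces one-way communication exponentially for almost every Boolean function on a suitable domain.

**key words:** matrix completion, Rademacher complexity, generalization error bound, noncommutative factorization, one-way communication

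## 1. Introduction

A recommendation system usually has many more users than items, and each user supplies few ratings. The most important part of a generalization bound for matrix completion is therefore the coefficient of the number $N$ of users. For matrices $\hat X=UV^{\mathsf T}\in\mathbb R^{N\times M}$ of rank $K$, this coefficient is of order $K$.

Moridomi, Hatano and Takimoto [1] showed that norm constraints reduce it exponentially. If the rows of $U$ have $L_1$ norm at most $1$ and the entries of $V$ lie in $[-B,B]$, then the Rademacher complexity on any sample of size $T$ is

$$O\Big(B\sqrt{(MK+N\log K)/T}\Big).\tag{1}$$

Their proof places the class in the convex hull of a finite set and counts that set. It is natural to ask whether the constraints alone are responsible for (1), or whether the finite set is essential.

To separate the two, we keep the constraints and replace each entry of $U$ and $V$ by a Hermitian $d\times d$ matrix, called a *block*. Let $\tau=\frac1d\mathrm{Tr}$ be the normalized trace, and consider

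$$\hat X_{i,j}=\sum_{k=1}^K\tau(U_{i,k}V_{j,k}),\qquad \|V_{j,k}\|\le B.\tag{2}$$

The two classes of [1] extend as follows.

**Convex combination constraints:** The class $\mathcal X_{K,d}$ consists of the matrices (2) with $U_{i,k}\succeq0$ and $\sum_kU_{i,k}=I$ for every $i$.

**$L_1$ constraints:** The larger class $\tilde{\mathcal X}_{K,d}$ consists of the matrices (2) with $\sum_k|U_{i,k}|\preceq I$ for every $i$.

We write $\mathcal X_K$ and $\tilde{\mathcal X}_K$ for the unions over all finite $d$, and call $K$ the *width*. The case $d=1$ is that of [1]. If all blocks commute, then (2) is an average of $d$ scalar factorizations, so (1) still holds.

There is good reason to expect (1) in general. With $V$ fixed, learning $U$ costs $N\log K$ for every $d$. With $U$ fixed, learning $V$ costs $MK$ for every $d$. Nevertheless, (1) fails. Let $T=rN$, where $r$ is a multiple of $K$, and suppose that $\lceil 2T/M\rceil^r\le N$. We prove that the Rademacher complexity $\hat R_S$ satisfies

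$$B\sqrt{\frac{KN}{T}}\ \le\ \max_{|S|=T}\hat R_S(\tilde{\mathcal X}_K)\ \le\ B\sqrt{\frac{KN}{T}}\left(1+\sqrt{\frac{2\pi M}{N}}\right).\tag{3}$$

For fixed $r$ and any fixed ratio $N/M$, the hypothesis holds for all large $N$. Thus the whole improvement over the plain rank bound disappears, and (3) determines the leading constant as $N/M$ grows.

The main technical contribution is the lower bound. We give a pattern with $r$ entries per user, and arbitrarily many users per item, on which *every* assignment of ratings $\pm B$ is fitted exactly. For $r\ge3$, the least width that does this is exactly $r$ under the $L_1$ constraints and exactly $2r$ under the convex combination constraints. Commuting blocks need width $e^{\Omega(r)}$.

The classes also have an operational meaning. Scalar factorizations describe protocols in which a user sends one of $K$ messages to an item. Block factorizations describe the same protocols with a shared maximally entangled state. Section 6 gives the resulting statement about communication.

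## 2. Related Work

Stark [3] studied recommendation models built from probability vectors and from quantum states, and related both to one-way communication. Aaronson [4] bounded the cost of learning a state from known measurements. Cheng, Hsieh and Yeh [5] treated an unknown measurement with known states. Our bounds for a single factor are of these two kinds.

The matrices (2) have max-norm at most $B\sqrt K$, a type of estimate familiar from Linial and Shraibman [6]. The bound of Srebro and Shraibman [2] then gives complexity $O(B\sqrt{K(N+M)/T})$. The best lower bound we know of in earlier work is the scalar one from [1], which matches (1). We close the exponential gap between these two coefficients of $N$.

Exponential advantages in one-way communication are known for particular problems. Gavinsky et al. [7] separated quantum from classical messages. Hasegawa, Le Gall and Modanese [8] separated quantum communication with and without entanglement for relations. Anselm, Kundu, Lalonde and Nayak [9] recently did so for a total Boolean function in the one-way model, which is the closest earlier result to Section 6. Under product input distributions there is no comparable advantage [10].

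Such a separation exhibits a matrix outside the scalar class. A lower bound on the Rademacher complexity needs more, namely correlation with a *typical* sign pattern on a fixed sample. For example, quantum messages of dimension $D$ give the separation in [7], yet their cost per user is only $O(\log D)$, as Section 6 shows.

Our construction is related to operator solutions of linear systems [11]. Slofstra and Zhang [12] used small cancellation to solve sparse systems of large girth, in possibly infinite dimension. We need finite matrices. To get them we use partially commutative words [13] and a truncated Magnus-type expansion, as in [14]. This approach was suggested by the fact that cohomology classes of right-angled Artin groups with finite coefficients vanish on subgroups of finite index [15]. The proof below is direct and does not use that fact.

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$. For a Hermitian matrix $A$, $\|A\|$ is the operator norm and $|A|=(A^2)^{1/2}$. The symbol $\tau$ denotes the normalized trace in any dimension, and $\delta_x$ denotes a standard basis vector.

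### 3.1 Problem Setting

A sample $S$ consists of positions $(i_1,j_1),\dots,(i_T,j_T)$, drawn independently from an unknown distribution, together with the entries of a true matrix at those positions. The loss takes values in $[0,1]$ and is $L$-Lipschitz in the prediction. We write $\ell(\hat X)$ for the expected loss and $\hat\ell_S(\hat X)$ for the empirical loss. Let $T_i=|\{t:i_t=i\}|$.

A class *shatters* a set of positions if every assignment of values $\pm B$ to them agrees with some member of the class.

### 3.2 Deriving Generalization Bounds

With independent uniform signs $\sigma_t$, define

$$\hat R_S(\mathcal F)=\frac1T\,\mathbb E\sup_{\hat X\in\mathcal F}\sum_{t=1}^T\sigma_t\hat X_{i_t,j_t}.$$

**Theorem 1** ([16]). *With probability at least $1-\delta$, every $\hat X\in\mathcal F$ satisfies*

$$\ell(\hat X)\le\hat\ell_S(\hat X)+2L\hat R_S(\mathcal F)+3\sqrt{\ln(2/\delta)/(2T)}.$$

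It therefore suffices to estimate $\hat R_S$. By scaling, we take $B=1$ in all proofs.

## 4. Generalization Bounds for Block Factorizations

Since $\mathcal X_{K,d}\subseteq\tilde{\mathcal X}_{K,d}$, we state the upper bounds for the larger class.

### 4.1 One Fixed Factor, or Bounded Block Size

We begin with a form of Jensen's inequality.

**Lemma 1.** *Let $\phi$ be even and convex with $\phi(0)=0$. If $U_k,H_k$ are Hermitian and $\sum_k|U_k|\preceq I$, then*

$$\phi\Big(\sum_k\tau(U_kH_k)\Big)\le\sum_k\tau(\phi(H_k)).$$

**Proof.** Let $H_k$ have eigenvalues $\lambda_{k,a}$ and orthonormal eigenvectors $x_{k,a}$. Put $u_{k,a}=x_{k,a}^*U_kx_{k,a}/d$. Then $|u_{k,a}|\le1/d$ and $\sum_{k,a}|u_{k,a}|\le\sum_k\tau(|U_k|)\le1$. Since $\phi\ge0$,

$$\phi\Big(\sum_{k,a}u_{k,a}\lambda_{k,a}\Big)\le\sum_{k,a}|u_{k,a}|\,\phi(\lambda_{k,a})\le\frac1d\sum_{k,a}\phi(\lambda_{k,a}).\qquad\square$$

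**Theorem 2.** *The following hold for every sample $S$ and every $d$.*

*(a) The subclass of $\tilde{\mathcal X}_{K,d}$ with a fixed $V$ has $\hat R_S\le B\sqrt{2N\ln(2K)/T}$.*

*(b) The subclass with a fixed $U$ has $\hat R_S\le B\sqrt{MK/T}$.*

*(c) The whole class has $\hat R_S(\tilde{\mathcal X}_{K,d})\le 2B\sqrt{2(N\ln(2K)+MKd^2\ln5)/T}$.*

**Proof.** Fix $V$, and put

$$H_{i,k}=\sum_{t:i_t=i}\sigma_tV_{j_t,k},\qquad Z_i(V)=\sup_U\sum_k\tau(U_{i,k}H_{i,k}).$$

For $\beta>0$, Lemma 1 with $\phi(s)=\cosh(\beta s)-1$ gives $e^{\beta Z_i}\le2\sum_k\tau(\cosh\beta H_{i,k})$. Applying the Golden–Thompson inequality to one sign at a time, as in [17], gives

$$\mathbb E\,\tau(e^{\pm\beta H_{i,k}})\le(\cosh\beta)^{T_i}\le e^{\beta^2T_i/2}.$$

The variables $Z_i(V)$ are independent. Hence, for any finite set $\mathcal N$ of admissible factors $V$,

$$\beta\,\mathbb E\max_{V\in\mathcal N}\sum_iZ_i(V)\le\ln|\mathcal N|+N\ln(2K)+\beta^2T/2.$$

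Optimizing $\beta$ bounds the expectation by $\sqrt{2T(N\ln(2K)+\ln|\mathcal N|)}$. This proves (a).

For (c), the admissible factors $V$ form the unit ball of a real normed space of dimension $MKd^2$. This ball has a $1/2$-net of size at most $5^{MKd^2}$. The map $V\mapsto\sum_iZ_i(V)$ is a seminorm, so its supremum on the ball is at most twice its maximum on the net.

For (b), put $G_{j,k}=\sum_{t:j_t=j}\sigma_tU_{i_t,k}$. By the Cauchy–Schwarz inequality,

$$\sum_{j,k}\tau(G_{j,k}V_{j,k})\le\sqrt{MK}\Big(\sum_{j,k}\tau(G_{j,k}^2)\Big)^{1/2}.$$

The last sum has expectation $\sum_{t,k}\tau(U_{i_t,k}^2)\le T$, because $U_{i,k}^2\preceq|U_{i,k}|$. $\square$

### 4.2 Arbitrary Block Size

The order of the next bound follows from [2]. We give a proof because we need the constant $1$ in front of $\sqrt N$.

**Theorem 3.** *For every sample $S$,*

$$\hat R_S(\tilde{\mathcal X}_K)\le B\sqrt{K/T}\,\big(\sqrt N+\sqrt{2\pi M}\big).$$

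**Proof.** Formula (2) is a real inner product of two $K$-tuples of Hermitian matrices, whose squared norms are at most $1$ and $K$. Thus $\hat X_{i,j}=\sqrt K\langle u_i,v_j\rangle$ for vectors in a Euclidean unit ball. It follows that $T\hat R_S\le\sqrt K\,\mathbb E\sup_vF(v)$, where

$$F(v)=\sum_i\Big\|\sum_{t:i_t=i}\sigma_tv_{j_t}\Big\|_2.$$

For each fixed $v$, we have $\mathbb EF(v)\le\sum_i\sqrt{T_i}\le\sqrt{NT}$.

For $w\in\mathbb R^M$, let $a_i(w)=\sum_{t:i_t=i}\sigma_tw_{j_t}$ and $|w|_S^2=\sum_tw_{j_t}^2$. Define

$$\Delta=\sup_{|w|_S\le1}\sum_i\big(|a_i(w)|-\mathbb E|a_i(w)|\big)\ge0.$$

Take a standard Gaussian vector $\xi$ and set $w_j=\langle\xi,v_j\rangle$. Since $\|x\|_2=\sqrt{\pi/2}\,\mathbb E_\xi|\langle\xi,x\rangle|$, homogeneity gives

$$F(v)-\mathbb EF(v)\le\sqrt{\pi/2}\;\Delta\;\mathbb E_\xi|w|_S\le\sqrt{\pi T/2}\;\Delta.$$

Symmetrization over the independent rows, followed by the contraction inequality [16], gives

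$$\mathbb E\Delta\le2\,\mathbb E\sup_{|w|_S\le1}\sum_t\sigma_tw_{j_t}\le2\sqrt M.$$

In the last step, the supremum is the length of the projection of $\sigma$ onto a fixed subspace of dimension at most $M$. Combining these estimates proves the theorem. $\square$

## 5. A Matching Lower Bound on the Rademacher Complexity

We use the following *grid pattern* $\Gamma(r,n)$, which has the form of the number-on-the-forehead model [18]. The users are the points $z\in[n]^r$. For $b\in[r]$, let $z^b$ be the partial assignment obtained by erasing coordinate $b$ of $z$. These partial assignments are the items, and user $z$ rates $z^1,\dots,z^r$.

There are $n^r$ users and $rn^{r-1}$ items, and each item is rated by $n$ users. A *signing* of the pattern is an arbitrary family $y_b(z)\in\{-1,1\}$.

### 5.1 A Gluing Lemma

We will give every user a rotated copy of one fixed factorization. The difficulty is that the $n$ users of an item must agree on its blocks, although their ratings are unrelated. The next lemma provides rotations for which they do.

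**Lemma 2.** *Let $G$ be a finite simple triangle-free graph whose edges are partitioned into $r$ perfect matchings, with colors $1,\dots,r$. There is an integer $d_0=d_0(G,n)$ with the following property. For every signing $y$, there are orthogonal $d_0\times d_0$ matrices $W_g(z)$, indexed by vertices $g$ and users $z$, such that*

$$y_b(z)\,W_h(z)W_g(z)^{\mathsf T}\tag{4}$$

*depends only on $g$, $h$ and $z^b$ whenever $\{g,h\}$ is an edge of color $b$.*

**Proof.** *Step 1: a finite algebra.* A *letter* is a pair $(e,a)$, where $e$ is an edge and $a\in[n]$. Its color is that of $e$. Consider words whose letters have pairwise distinct colors. Two such words are equivalent if one is obtained from the other by repeatedly swapping consecutive letters whose edges share a vertex. Call the equivalence classes *monomials*.

Let $\mathcal A$ be the vector space over $\mathbb F_2$ with the monomials as a basis. The product of two monomials is their concatenation if they have no color in common, and is zero otherwise. This makes $\mathcal A$ a finite associative algebra whose unit is the empty word.

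Let $\bar{\mathcal A}$ be the $\mathbb F_2$-algebra whose basis is the set of partial assignments from $[r]$ to $[n]$. The product of two assignments is their union if their domains are disjoint, and is zero otherwise. Sending a letter $(e,a)$ of color $b$ to the assignment $b\mapsto a$ defines an algebra homomorphism $\omega\mapsto\bar\omega$ from $\mathcal A$ to $\bar{\mathcal A}$.

Write $y_b(z)=(-1)^{\eta_b(z)}$ with $\eta_b(z)\in\mathbb F_2$. Extend $\eta_b$ to a linear functional on $\bar{\mathcal A}$ that vanishes on assignments whose domain is not all of $[r]$.

*Step 2: encoding the ratings.* A letter is a *last letter* of a monomial $w$ if some word representing $w$ ends with it. Two distinct last letters occur in opposite orders in two representatives. They must therefore be swapped at some stage, so their edges share a vertex. Pairwise intersecting edges in a triangle-free graph have a common vertex. Hence we may choose a vertex $c(w)$ lying on the edge of every last letter of $w$. For the empty word, choose $c(w)$ arbitrarily.

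For each vertex $g$, define a linear functional $\pi_g$ on $\mathcal A$ by its values on monomials:

$$\pi_g(w)=\begin{cases}\eta_b(\bar w)&\text{if }\{g,c(w)\}\text{ is an edge of color }b,\\0&\text{if }g\text{ is not adjacent to }c(w).\end{cases}$$

In particular, $\pi_{c(w)}(w)=0$. For an edge $e=\{g,h\}$ of color $b$, put

$$\varphi_e(\omega)=\pi_g(\omega)+\pi_h(\omega)+\eta_b(\bar\omega).$$

If $(e,a)$ is a last letter of $w$, then one endpoint of $e$ is $c(w)$, so $\varphi_e(w)=0$. Multiplying a monomial on the right by $(e,a)$ gives either zero or a monomial with that last letter. By linearity,

$$\varphi_e\big(\omega\,(1+(e,a))\big)=\varphi_e(\omega)\qquad(\omega\in\mathcal A,\ a\in[n]).\tag{5}$$

*Step 3: the matrices.* Let $e(g,b)$ be the edge of color $b$ at $g$. For a partial assignment $\alpha$, define

$$Q_g(\alpha)=\prod_{b\in\operatorname{dom}\alpha}\big(1+(e(g,b),\alpha_b)\big).$$

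The factors commute because their edges meet at $g$. Each factor has square $1$, because letters have square zero and the characteristic is $2$. Thus $Q_g(\alpha)^2=1$.

For a user $z$, the image of $Q_g(z)$ in $\bar{\mathcal A}$ is the sum $\theta(z)$ of all restrictions of $z$. This does not depend on $g$, and $\theta(z)^2=1$. Put

$$\Omega=\{\omega\in\mathcal A:\bar\omega=1\},\qquad\Omega_z=\{\omega\in\mathcal A:\bar\omega=\theta(z)\}.$$

Right multiplication by $Q_g(z)$ is a bijection from $\Omega_z$ to $\Omega$, and the same multiplication gives its inverse. The only full assignment in $\theta(z)$ is $z$, so

$$(-1)^{\eta_b(\bar\omega)}=y_b(z)\qquad(\omega\in\Omega_z).\tag{6}$$

Define a signed permutation $W_g(z):\mathbb R^{\Omega_z}\to\mathbb R^\Omega$ by

$$W_g(z)\,\delta_\omega=(-1)^{\pi_g(\omega)}\,\delta_{\omega Q_g(z)}.$$

After enumerating $\Omega$ and each $\Omega_z$, these are orthogonal matrices of size $d_0=|\Omega|$.

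*Step 4: verification.* Let $e=\{g,h\}$ have color $b$, and let $\nu\in\Omega$. Applying (6) to $\omega=\nu Q_g(z)$ gives

$$y_b(z)W_h(z)W_g(z)^{\mathsf T}\delta_\nu=(-1)^{\varphi_e(\nu Q_g(z))}\,\delta_{\nu Q_g(z)Q_h(z)}.$$

Put $s=1+(e,z_b)$. Then $Q_g(z)=Q_g(z^b)s$ and $Q_h(z)=sQ_h(z^b)$. By (5) and $s^2=1$, the right-hand side equals

$$(-1)^{\varphi_e(\nu Q_g(z^b))}\,\delta_{\nu Q_g(z^b)Q_h(z^b)}.$$

This expression involves $z$ only through $z^b$. $\square$

### 5.2 Fitting Arbitrary Ratings

The fixed factorization uses a cyclic shift together with anticommuting matrices, the latter as in Tsirelson's construction [19].

**Theorem 4.** *Let $r$ be a multiple of $K$, and let $n\ge1$. For every signing $y$ of $\Gamma(r,n)$, there is a matrix $\hat X\in\tilde{\mathcal X}_{K,d}\cap\mathcal X_{2K,d}$ such that*

$$\hat X_{z,z^b}=B\sqrt{K/r}\;y_b(z)\qquad\text{for all }z\text{ and }b.$$

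*The block size $d$ depends only on $K$, $r$ and $n$. In particular, $\tilde{\mathcal X}_r$ and $\mathcal X_{2r}$ shatter $\Gamma(r,n)$.*

**Proof.** Write $r=mK$, and identify the colors with pairs $(c,l)\in\mathbb Z_K\times[m]$. Let $G$ have vertex set $\{0,1\}\times\mathbb Z_K\times\mathbb F_2^m$. Color $(c,l)$ joins $(0,x,v)$ to $(1,x+c,v+\mathbf 1_l)$, where $\mathbf 1_l$ is the $l$-th unit vector. This graph is simple and bipartite, so Lemma 2 applies.

Let $J\delta_x=\delta_{x+1}$ be the cyclic shift on $\mathbb C^{\mathbb Z_K}$. Its spectral decomposition is $J=\sum_{k=1}^K\zeta^k\Pi_k$, where $\zeta$ is a primitive $K$-th root of unity and each $\Pi_k$ has rank one. On $\mathbb C^{\mathbb F_2^m}$, define

$$\gamma_l\delta_v=(-1)^{v_1+\dots+v_{l-1}}\delta_{v+\mathbf 1_l},\qquad\gamma=m^{-1/2}\sum_l\gamma_l.$$

The $\gamma_l$ are pairwise anticommuting symmetric involutions. Hence $\gamma^2=I$ and $\tau(\gamma\gamma_l)=m^{-1/2}$.

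Write $\operatorname{dil}(A)=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$. For $b=(c,l)$, define Hermitian matrices indexed by the vertices of $G$:

$$P_k=\operatorname{dil}(\Pi_k\otimes\gamma),\qquad C_{b,k}=\operatorname{dil}(\zeta^{-kc}J^c\otimes\gamma_l).$$

We have $|P_k|=I\otimes\Pi_k\otimes I$, so $\sum_k|P_k|=I$. Each $C_{b,k}$ is unitary, and its nonzero entries lie on edges of color $b$. Since $\zeta^{-kc}\Pi_kJ^c=\Pi_k$,

$$\tau(P_kC_{b,k})=\tau(\Pi_k)\,\tau(\gamma\gamma_l)=\frac1{K\sqrt m}.\tag{7}$$

Let $W(z)=\bigoplus_gW_g(z)$, with $W_g(z)$ from Lemma 2, and set

$$U_{z,k}=W(z)(P_k\otimes I)W(z)^{\mathsf T},\qquad V_{z^b,k}=y_b(z)\,W(z)(C_{b,k}\otimes I)W(z)^{\mathsf T}.$$

The $(h,g)$ submatrix of the second expression vanishes unless $\{g,h\}$ has color $b$. In that case it is $(C_{b,k})_{h,g}$ times the matrix (4). So $V_{z^b,k}$ depends only on the item $z^b$ and on $k$, as required.

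Conjugation by $W(z)$ preserves norms and traces. Therefore $\sum_k|U_{z,k}|=I$ and $\|V_{z^b,k}\|=1$, and (7) gives $\hat X_{z,z^b}=y_b(z)/\sqrt m$.

Finally, as in Theorem 5 of [1], replace each pair $(U_{z,k},V_{j,k})$ by the two pairs $\big(\tfrac12(|U_{z,k}|\pm U_{z,k}),\ \pm V_{j,k}\big)$. This represents the same matrix in $\mathcal X_{2K,d}$. $\square$

Appendix A shows that the widths $r$ and $2r$ are both optimal for $r\ge3$ and large $n$. Commuting blocks require width $e^{\Omega(r)}$ for large $n$, by Theorem 2(c) with $d=1$.

### 5.3 The Lower Bound

**Theorem 5.** *Let $\mathcal F$ be either $\tilde{\mathcal X}_K$ or $\mathcal X_{2K}$.*

*(a) Suppose that $T=rN$, that $K$ divides $r$, and that $\lceil2rN/M\rceil^r\le N$. Then some sample of $T$ distinct positions has $\hat R_S(\mathcal F)\ge B\sqrt{KN/T}$.*

*(b) Suppose that $\lceil2KN/M\rceil^K\le N$. Then $\mathcal F$ shatters $KN$ positions. Moreover, for every $T\ge KN$, some sample of size $T$ has $\hat R_S(\mathcal F)\ge\frac B3\sqrt{KN/T}$.*

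**Proof.** (a) Put $n=\lceil2rN/M\rceil$, and take $\lceil N/n^r\rceil\le2N/n^r$ disjoint copies of $\Gamma(r,n)$. They contain at least $N$ users and at most $2rN/n\le M$ items. Discard surplus users and give unused items zero blocks. This leaves $rN$ positions.

Apply Theorem 4 to each copy. The block sizes agree, so the factors combine into a single factorization. Thus every sign vector $\sigma$ is fitted with magnitude $\sqrt{K/r}=\sqrt{KN/T}$.

(b) The case $r=K$ gives a shattered set of $KN$ positions. Form a sample in which each occurs at least $\lfloor T/(KN)\rfloor\ge T/(2KN)$ times. At each position, fit the sign of the sum of its $\sigma_t$.

A sum of $s$ uniform signs has second moment $s$ and fourth moment at most $3s^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{s/3}$. Hence

$$\hat R_S(\mathcal F)\ge\frac{KN}T\sqrt{\frac T{6KN}}\ge\frac13\sqrt{\frac{KN}T}.\qquad\square$$

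Theorems 3 and 5(a) prove (3). Part (b) covers all larger sample sizes, and it also rules out a better guarantee by any other learning method.

**Corollary 6.** *Let $K\ge2$, $M\ge(3K)^{2K}$ and $M\le N\le M^{1+1/(2K)}$.*

*(a) For every $T\ge KN$, the worst-case Rademacher complexities of $\mathcal X_K$ and $\tilde{\mathcal X}_K$ are both $\Theta(B\sqrt{KN/T})$, with absolute constants.*

*(b) For every learner using at most $KN/2$ examples, there are a distribution and a true matrix in $\tilde{\mathcal X}_K$ for which its expected absolute error is at least $B/2$.*

**Proof.** We have $\lceil2KN/M\rceil^K\le(3K)^K(N/M)^K\le M\le N$. So Theorem 5(b) applies to both $K$ and $\lfloor K/2\rfloor$. Together with Theorem 3 and the inclusion $\mathcal X_{2\lfloor K/2\rfloor}\subseteq\mathcal X_K$, this proves (a).

For (b), use the uniform distribution on the shattered set and choose its ratings uniformly at random. At least half of the positions are unobserved, and any prediction at such a position has expected absolute error at least $1$. Some fixed choice of ratings attains at least this average error. $\square$

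## 6. Application to One-Way Communication

Regard a signing $y$ as a partial Boolean function. Alice holds $z$, and Bob holds $z^b$ for an index $b$ unknown to Alice. She sends one message, after which he must output $y_b(z)$.

**Theorem 7.** *Let $n=2^r$, so that each input has at most $r^2$ bits, and let $T=rn^r$.*

*(a) Every $y$ has an error-free protocol that uses a finite-dimensional maximally entangled state and $\lceil\log_2r\rceil+1$ classical bits.*

*(b) For large $r$, all but an $e^{-T/288}$ fraction of the functions $y$ require more than $r/200$ qubits without entanglement, even with shared randomness and error probability $1/3$.*

**Proof.** (a) Take the factorization in $\mathcal X_{2r}$ from Theorem 4. On her half of the shared state, Alice performs the measurement $(U_{z,k}^{\mathsf T})_k$ and sends the outcome $k$. Bob performs the measurement $\frac12(I\pm V_{z^b,k})$ and outputs its sign. His expected output is $\sum_k\tau(U_{z,k}V_{z^b,k})=y_b(z)$, so he is always correct.

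(b) Put $D=2^{\lfloor r/200\rfloor}$. Once the shared randomness is fixed, Bob's expected output has the form $\mathrm{Tr}(\rho_iO_j)$. Here $\rho_i$ is a $D\times D$ density matrix and $O_j$ is Hermitian with $\|O_j\|\le1$.

The $D^2$ Pauli matrices $E_k$ satisfy $\sum_kE_k\rho_iE_k^*=DI$. Taking $U_{i,k}=E_k\rho_iE_k^*/D$ and $V_{j,k}=E_kO_jE_k^*$, as in teleportation, places the matrix of expected outputs in $\mathcal X_{D^2,D}$. By Theorem 2(c), the Rademacher complexity of this class on the grid is at most

$$2\sqrt{2\left(\frac{\ln(2D^2)}r+\frac{D^4\ln5}{2^r}\right)}\le\frac14$$

for large $r$.

If a protocol has error at most $1/3$, then some member of this class has average correlation at least $1/3$ with $y$. Changing one sign of $y$ changes the best correlation by at most $2/T$. By McDiarmid's inequality, it exceeds its mean by $1/12$ with probability at most $e^{-T/288}$. $\square$

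In contrast with [9], the functions here are partial and are not given explicitly. The new feature is that the advantage holds for almost all functions on the domain, with an exact protocol for every one of them.

## 7. Conclusion

The logarithmic cost per user in $L_1$/$L_\infty$ factorization does not follow from the constraints alone. With noncommuting entries, each factor is as easy to learn as before, while the pair attains the max-norm bound, including its leading constant.

Our lower bound concerns worst-case samples and reaches about $N=M^{1+1/K}$ users. Appendix B shows that some upper limit on $N$ is necessary, but we have not determined the complexity for all taller matrices. The blocks in Lemma 2 are also very large, and their least possible size remains open.

## Appendix A: Optimality of the Widths in Theorem 4

On the grid pattern, nonnegativity costs exactly a factor of two in width.

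**Proposition 8.** *Fix $r\ge3$. For all sufficiently large $n$, the class $\tilde{\mathcal X}_K$ shatters $\Gamma(r,n)$ if and only if $K\ge r$, and $\mathcal X_K$ shatters it if and only if $K\ge2r$.*

**Proof.** Sufficiency follows from Theorem 4. If $\tilde{\mathcal X}_K$ shatters the pattern, Theorem 3 gives $1\le\sqrt{K/r}\,(1+\sqrt{2\pi r/n})$. This forces $K\ge r$ for large $n$.

Now suppose that $\mathcal X_K$ shatters it. Given $y$, take an exact fit and put $H_{z,k}=\frac1r\sum_by_b(z)V_{z^b,k}$. Then $\|H_{z,k}\|\le1$ and $\sum_k\tau(U_{z,k}(I-H_{z,k}))=0$. Each term is nonnegative, so the range of $U_{z,k}$ lies in the eigenspace of $H_{z,k}$ for the eigenvalue $1$. The polynomial $(x^2+x^3)/2$ is nonnegative on $[-1,1]$ and equals $1$ at $x=1$. Since $U_{z,k}\preceq I$,

$$1=\sum_k\tau(U_{z,k})\le\frac12\sum_k\tau(H_{z,k}^2+H_{z,k}^3).\tag{8}$$

Expand the powers and average over $z$. The diagonal terms of the squares contribute at most $K/(2r)$. The remaining terms have total weight at most $K$, and each has the form

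$$\mathbb E_z\,\varepsilon(z)\,\tau(A_1A_2A_3).$$

Here $\varepsilon(z)$ is a product of the $y_b(z)$ over a nonempty set of colors. The matrices $A_1,A_2,A_3$ have norm at most $1$ and do not depend on $z_{b_1},z_{b_2},z_{b_3}$ respectively, for three distinct colors $b_1,b_2,b_3$. To obtain this form, merge factors of equal color using cyclicity of the trace, and insert identities where needed.

Fix the other coordinates and call these three $p,q,s$. The Cauchy–Schwarz inequality removes $A_1(q,s)$, and bounds the squared modulus of the average over $p,q,s$ by

$$\mathbb E_{p,p'}\mathbb E_{q,s}\,Y^{p,p'}_{q,s}\;\tau\Big([A_2(p,s)^*A_2(p',s)]\,[A_3(p',q)A_3(p,q)^*]\Big),$$

where $Y^{p,p'}_{q,s}=\varepsilon(p,q,s)\varepsilon(p',q,s)$. For fixed $p,p'$, the trace is an inner product of two vectors of norm at most $1$, indexed by $s$ and by $q$. The display is therefore at most $\mathbb E_{p,p'}\|Y^{p,p'}\|/n$, whatever the factorization.

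For uniformly random $y$ and $p\ne p'$, the matrix $Y^{p,p'}$ has independent uniform signs, so its expected norm is $O(\sqrt n)$. The pairs $p=p'$ contribute $1/n$. Averaging (8) over $y$ now gives

$$1\le\frac K{2r}+O(Kn^{-1/4}).$$

Hence $K\ge2r$ for large $n$. $\square$

## Appendix B: Very Tall Matrices

**Proposition 9.** *If $N\ge M^4$ and $\tilde{\mathcal X}_K$ shatters a set with $r$ positions in every row, then $r\le2\sqrt K$.*

**Proof.** Given signs $y_{i,j}$, take an exact fit. Let $a_i\in\mathbb R^M$ have entries $y_{i,j}/r$ at the positions of row $i$ and zero elsewhere. Lemma 1 with $\phi(s)=s^4$ gives

$$1\le\sum_k\tau\Big(\big(\textstyle\sum_ja_{i,j}V_{j,k}\big)^4\Big).$$

Average over $i$ and put $A=\frac1N\sum_ia_i^{\otimes4}$. Every product of four blocks of $V$ has normalized trace of modulus at most $1$. Thus $1\le K\|A\|_1$, where norms of tensors are taken entrywise.

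For uniform signs, only paired indices survive in $\mathbb EA$, so $\|\mathbb EA\|_1\le3/r^2$. Independence of the rows gives $\mathbb E\|A-\mathbb EA\|_2^2\le1/(Nr^4)$. Since $A$ has $M^4$ entries,

$$1\le K\,\mathbb E\|A\|_1\le\frac K{r^2}\Big(3+\frac{M^2}{\sqrt N}\Big)\le\frac{4K}{r^2}.\qquad\square$$
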